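# The Price of Preserving the MAP Estimator when Smoothing a Constrained Log-Concave Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari, Vargas and Zygalakis proposed running the Langevin algorithm on the forward-backward envelope of a non-smooth potential, because this envelope preserves the MAP estimator. We determine how small the Wasserstein-1 bias of a convex envelope with this property can be, when its gradient is $1/\gamma$-Lipschitz. Our targets are supported on a convex body, on which the potential is convex and Lipschitz. The dimension $d$ is fixed and $\gamma\to0$.

The forward-backward envelope has bias of order $\gamma^{1/2}$. For the uniform distribution on a polytope, no convex envelope with the same minimizers has bias of smaller order. For strongly convex potentials, the optimal worst-case order is $\gamma^{2/3}$ if $d=1$, $\gamma^{5/6}$ if $d=2$, $\gamma\log(1/\gamma)$ if $d=3$, and $\gamma$ if $d\ge4$. A new envelope achieves these rates on every convex body. The matching lower bounds hold for every Gaussian truncated to a box whose boundary contains the centre of the Gaussian.

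## 1 Introduction

Constraints on a parameter lead to densities $\pi\propto e^{-F}$ whose potential $F$ is infinite outside a convex body $K\subset\mathbb R^d$. The unadjusted Langevin algorithm needs a Lipschitz gradient, so it is applied instead to a smooth envelope $V$ of $F$:

$$x_{k+1}=x_k-h\nabla V(x_k)+\sqrt{2h}\,\xi_{k+1},\qquad \xi_{k+1}\sim N(0,I)\ \text{independent}. \tag{EULA}$$

If $\nabla V$ is $1/\gamma$-Lipschitz, standard analyses restrict the step size to $h\lesssim\gamma$. One therefore wants the bias $W_1(\pi_V,\pi)$, where $\pi_V\propto e^{-V}$, to be as small as possible for a given $\gamma$.

The usual choice is the Moreau-Yosida (MY) envelope of the non-smooth part of $F$ [5]. For a hard constraint, Brosse, Durmus, Moulines and Pereyra [3] proved that its bias is $O(\gamma^{1/2})$. Other penalties are studied in [8, 14]. In particular, Yu, Zhang and Yu [14] showed that $\gamma^{1/2}$ is the exact order for smooth penalties comparable to the squared distance from $K$, under a moment condition. Without a constraint, and with a Lipschitz non-smooth part, the MY bias is $O(\gamma)$; see for example [13].

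The MY envelope can move the maximum a posteriori (MAP) estimator. Eftekhari, Vargas and Zygalakis [6] therefore proposed the forward-backward (FB) envelope of [9, 12], which has the same minimizers as $F$; see also [7]. The Moreau envelope of the whole potential [10] shares this property. Moreover, [6] introduced a general notion of admissible envelope, and bounded the error of (EULA) in terms of its bias. This suggests a question: how accurate can an envelope be if it has to keep the MAP estimator in place?

**Contributions.** We answer this question for convex envelopes, in fixed dimension, for potentials that are convex and Lipschitz on $K$.

- We prove a lower bound for all such envelopes when the MAP estimator lies on a facet of $K$ (Theorem 4.1). It shows that the FB rate $\gamma^{1/2}$ cannot be improved over the class of convex potentials.
- For strongly convex potentials on any convex body, we construct a convex MAP-preserving envelope with smaller bias (Theorem 5.2). Its rate matches the lower bound, including a logarithm in dimension three.
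- More generally, suppose that $F-m|x-x^*|^\alpha$ is convex on $K$, where $x^*$ is the MAP estimator, $m>0$ and $\alpha\ge2$. We find the optimal worst-case rate for this class. The critical dimension is $\alpha+1$.

For strongly convex potentials, the orders of the bias are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| FB envelope, every target | $\gamma^{1/2}$ | $\gamma^{1/2}$ | $\gamma^{1/2}$ | $\gamma^{1/2}$ |
| Best convex MAP-preserving envelope, worst target | $\gamma^{2/3}$ | $\gamma^{5/6}$ | $\gamma\log\frac1\gamma$ | $\gamma$ |

To our knowledge, neither a lower bound for this class of envelopes nor a member of it with bias $o(\gamma^{1/2})$ under a general hard constraint has appeared before.

The construction balances the mass gained outside $K$ against mass removed just inside it. Matching a soft wall to a hard wall in this way is classical in the theory of liquids [1, 2]. Here the balance must also respect convexity and a prescribed minimizer, and these two requirements produce the exponents above.

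Our constants depend on the dimension, and we do not track this dependence. The lower bound concerns the density $\pi_V$. It does not rule out cancellation between the bias and the discretization error of a particular scheme.

**Organization.** Section 2 states the problem, and Section 3 finds the order of the FB bias. Section 4 presents the lower bound. Section 5 introduces the new envelope, whose bias is analysed in Section 6. Section 7 gives examples. The remaining proofs are in the appendices.

## 2 Statement of the Problem

**Assumption 2.1.** The set $K\subset\mathbb R^d$ is a convex body. The potential $F$ is convex and $L$-Lipschitz on $K$, and equals $+\infty$ outside $K$.

This covers the targets $F=\bar f+\bar g+\iota_K$ of [6], where $\bar f,\bar g$ are finite convex functions and $\iota_K$ is the convex indicator of $K$. We reserve $\mathbf 1$ for indicators with values in $\{0,1\}$. Let $x^*$ be a minimizer of $F$, and put $Z=\int e^{-F}$ and $\pi=e^{-F}/Z$.

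**Definition 2.2 (MAP-preserving envelopes).** A *$\gamma$-envelope* is a differentiable function $V:\mathbb R^d\to\mathbb R$ such that $\nabla V$ is $1/\gamma$-Lipschitz and $e^{-V}$ is integrable. It *preserves the MAP* if $\arg\min V=\arg\min F$. The *optimal bias* is

$$\mathfrak B(F,\gamma):=\inf\big\{W_1(\pi_V,\pi):\ V\text{ is a convex $\gamma$-envelope that preserves the MAP}\big\}.$$

We use the dual formula $W_1(q,\pi)=\sup\int u\,(q-\pi)$, where the supremum is over $1$-Lipschitz functions $u$. Our rates are

$$\mathfrak r_{d,\alpha}(\gamma):=\begin{cases}\gamma^{\frac12+\frac d{2\alpha+2}},& d<\alpha+1,\\[2pt] \gamma\log(1/\gamma),& d=\alpha+1,\\[2pt] \gamma,& d>\alpha+1.\end{cases}$$

They arise as sums over scales. For small $\delta>0$,

$$\mathfrak r_{d,\alpha}(\delta^2)\asymp\delta^2\sum_{s\in D}s^{d-1-\alpha},\qquad D:=2^{\mathbb Z}\cap[s_0,4],\qquad s_0:=\delta^{1/(\alpha+1)}. \tag{2.1}$$

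Multiplying either endpoint of $D$ by a constant does not affect (2.1).

In all constructions and proofs we translate, rescale and add a constant so that

$$x^*=0,\qquad F(0)=0,\qquad K\subset B(0,1).$$

This changes $\gamma$ and $W_1$ only by constant factors. The letters $c,C$ denote positive constants that do not depend on $\gamma$.

**Remark 2.3 (Smoothing without the MAP constraint).** Let $\pi_t=\pi*N(0,tI)$. It is standard that $-\log\pi_\gamma$ is a convex $\gamma$-envelope. For $1$-Lipschitz $u$, the heat equation gives

$$\Big|\frac{d}{dt}\int u\,\pi_t\Big|\le\frac12\int|\nabla\pi_t|.$$

The right side is bounded uniformly in $t$, since $\pi$ has bounded variation. Hence $W_1(\pi_\gamma,\pi)=O(\gamma)$. Any lower bound of larger order is therefore caused by the MAP constraint.

## 3 The Forward-Backward Envelope and Its Limitation

Suppose that $F=f+g$, where $f$ is convex with a $\lambda$-Lipschitz gradient on $\mathbb R^d$, and $g$ is proper, closed and convex. The FB envelope is

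$$F^{\rm FB}_\gamma(x):=\min_z\Big\{f(x)+\langle\nabla f(x),z-x\rangle+g(z)+\frac{|z-x|^2}{2\gamma}\Big\}.$$

For $\gamma<1/\lambda$ it has the same minimizers as $F$ [12]. It need not be convex, but it is a convex $\gamma$-envelope when $f$ is quadratic [9].

The bias bound in [6, Theorem 4.4] does not tend to zero for general $g$. The following elementary result gives the true order, and serves as our baseline.

**Proposition 3.1 (Bias of the FB envelope).** *Suppose that Assumption 2.1 holds and that $F=f+g$ as above. For all sufficiently small $\gamma$,*

$$c\,\gamma^{1/2}\le W_1\big(\pi_{F^{\rm FB}_\gamma},\pi\big)\le C\gamma^{1/2}.$$

The FB envelope places mass of order $\gamma^{1/2}$ outside $K$. Normalization takes this mass from all over $K$, so it travels a distance of order one. A better envelope must take it from close to the boundary.

## 4 A Lower Bound for MAP-Preserving Envelopes

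A *facet* of $K$ is a face of dimension $d-1$; for $d=1$ it is an endpoint. Every boundary point of a polytope belongs to a facet. The lower bound needs less than convexity. We say that $V$ is *star-convex at $x^*$* if $x^*$ minimizes $V$ and

$$V(x)-V(x^*)\le\langle\nabla V(x),x-x^*\rangle,\qquad x\in\mathbb R^d.$$

Every convex envelope that preserves the MAP has this property.

**Theorem 4.1 (The price of the MAP).** *Suppose that Assumption 2.1 holds and that $x^*$ belongs to a facet of $K$. Let $V$ be any $\gamma$-envelope that is star-convex at $x^*$.*

*(i) Suppose that $F(x)-F(x^*)\le M|x-x^*|^\alpha$ on $K$, where $M>0$ and $\alpha\ge1$. Then*

$$W_1(\pi_V,\pi)\ge c\,\mathfrak r_{d,\alpha}(\gamma)\qquad\text{for }\gamma\le\gamma_0,$$

*where $c,\gamma_0>0$ depend only on $K,x^*,M,\alpha$.*

*(ii) Suppose that $F-F(x^*)\le\gamma^{1/2}$ on $K$. Then*

$$W_1(\pi_V,\pi)\ge c\,\gamma^{1/2}\qquad\text{for }\gamma\le\gamma_0,$$

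*where $c,\gamma_0>0$ depend only on $K,x^*$.*

Here is the intuition, with $\delta=\gamma^{1/2}$. An envelope with its minimum on the facet leaks mass of order $\delta$ per unit area across it. At distance $s$ from $x^*$, the density inside $K$ can afford a relative decrease of only about $s^\alpha$. The leaked mass must then come from a layer of width $\delta/s^\alpha$. Moving it costs $\delta^2/s^\alpha$ per unit area, and the area at scale $s$ is $s^{d-1}$. This is the sum in (2.1).

The proof, in Appendix B, exhibits a single Lipschitz function that separates $\pi$ from all the densities $\pi_V$ at once.

**Remark 4.2 (A shape condition is necessary).** Without one, a spike of negligible mass can carry the mode. Let $d\ge2$, let $x^*$ be the unique minimizer, and put $G=-\log\pi_\gamma$. On $B(x^*,2\delta)$ we have $G-\min G\le C$, and hence $|\nabla G|\le C/\delta$. Take a smooth cutoff $\phi$ at scale $\delta$, supported in this ball and equal to one near $x^*$. Then

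$$(1-\phi)\,G+\phi\,\big(\min G-1+|x-x^*|^2\big)$$

has a $C/\gamma$-Lipschitz gradient and the unique minimizer $x^*$. Its bias is $O(\gamma+\delta^d)=O(\gamma)$.

## 5 The Balanced Envelope

We now turn the intuition of Section 4 into a construction.

**Assumption 5.1.** For some $m>0$ and $\alpha\ge2$, the function $F(x)-m|x-x^*|^\alpha$ is convex on $K$.

For $\alpha=2$ this is strong convexity. The envelope has three ingredients. They depend on a small length $\delta$, which will be a constant multiple of $\gamma^{1/2}$.

**A smooth extension of $F$.** Put $\theta(x)=\min(|x|,1)^{\alpha-2}$. Let $\omega(x)=\varpi(|x|)$, where

$$\varpi(0)=\varpi'(0)=0,\qquad \varpi''(t)=\alpha(\alpha-1)\min(t,1)^{\alpha-2}.$$

Then $\omega=|x|^\alpha$ on $B(0,1)$, and $\alpha\theta I\preceq\nabla^2\omega\preceq\alpha(\alpha-1)\theta I$.

On $K$, the function $E_0=F-m\omega$ is convex and $L_0$-Lipschitz, with $L_0=L+m\alpha$. It is also nonnegative. Indeed, for $x\in K$ and $0<t\le1$,

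$$tE_0(x)\ge E_0(tx)\ge-mt^\alpha|x|^\alpha,$$

and we can divide by $t$ and let $t\to0$. Define

$$E(x):=\min_{z\in K,\;y\in\mathbb R^d}\Big\{E_0(z)+L_0|y-z|+\frac{|x-y|^2}{2\delta^2}\Big\},\qquad U:=m\omega+E.$$

The function $E$ is the Moreau envelope of a convex $L_0$-Lipschitz extension of $E_0$. So it is convex and $L_0$-Lipschitz, and its gradient is $\delta^{-2}$-Lipschitz. Moreover,

$$U\ge m\omega,\qquad U(0)=0,\qquad |U-F|\le L_0^2\delta^2/2\ \text{ on }K. \tag{5.1}$$

**A smooth signed distance.** Let $\operatorname{sd}$ be the signed distance to $\partial K$, negative inside $K$. It is convex and $1$-Lipschitz. Define

$$\sigma(x):=\min_z\Big\{\operatorname{sd}(z)+\frac{|x-z|^2}{2\delta}+\frac\delta2\Big\}.$$

This function is convex and $1$-Lipschitz, with a $\delta^{-1}$-Lipschitz gradient. Since $t^2/(2\delta)+\delta/2\ge t$, the definition gives

$$\operatorname{sd}\le\sigma\le\operatorname{sd}+\delta/2,\qquad \sigma(x)\le\operatorname{sd}(z)+\delta\ \text{ if }|x-z|\le\delta. \tag{5.2}$$

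Consequently $\sigma=\operatorname{dist}(\cdot,K)$ wherever this distance is at least $\delta$. Outside $K$, the Hessian of the distance is at most $I/\operatorname{dist}(\cdot,K)$. Hence

$$0\preceq\nabla^2\sigma\preceq\frac{2}{\max(\delta,\sigma)}\,I\quad\text{a.e.} \tag{5.3}$$

**A family of wall profiles.** Fix a nondecreasing function $\chi$ that is smooth on $(-1,\infty)$, equals $(1+v)_+^2$ for $v\le1$, and is constant for $v\ge2$. Put $\Lambda(w)=\frac12(w-1)_+^2$.

Appendix C shows that there are $a_0\in(0,\frac12]$ and a smooth positive function $b$ on $[0,a_0]$ such that the profiles

$$P(w,a):=\Lambda(w)+A(a)\chi(aw),\qquad A(a):=a\,b(a),$$

satisfy the balance condition

$$\int_{\mathbb R}\big(e^{-P(w,a)}-\mathbf 1_{w\le0}\big)\,dw=0,\qquad 0<a\le a_0. \tag{5.4}$$

Thus the mass at $w>0$ is paid for by an inner layer of depth about $a$ and width $1/a$. We let this depth vanish at the MAP. For a small constant $\eta\le a_0$, set

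$$a(x):=\frac{\eta\,\omega(x)}{1+\omega(x)},\qquad V_0(x):=U(x)+P\Big(\frac{\sigma(x)}\delta,\,a(x)\Big).$$

Finally, let $r$ be the inradius of $K$. Fix a smooth bump $\psi\ge0$, not identically zero, supported in a ball of radius $r/4$ that lies in $K$ and is at distance at least $r/4$ from the origin. The *balanced envelope* is

$$V(x):=V_0(x)+\tau\rho_*^\alpha\,\psi(x/\rho_*). \tag{BE}$$

The scalars $\rho_*$ and $\tau$ will be chosen so that $\int e^{-V}=Z$.

**Theorem 5.2 (Bias of the balanced envelope).** *Suppose that Assumptions 2.1 and 5.1 hold. For every $\gamma\le\gamma_0$, the parameters in (BE) can be chosen so that $V$ is a convex $\gamma$-envelope that preserves the MAP, $\nabla^2V\succeq\frac12m\alpha\,\theta I$ almost everywhere, and*

$$W_1(\pi_V,\pi)\le C\,\mathfrak r_{d,\alpha}(\gamma).$$

*The constants $C$ and $\gamma_0$ depend only on $d,\alpha,m,L$ and the inradius and diameter of $K$.*

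Neither $\partial K$ nor $F$ is assumed to be smooth. Combining Theorems 4.1 and 5.2 gives the optimal rate.

**Corollary 5.3 (Optimal bias).** *Suppose that Assumptions 2.1 and 5.1 hold, that $x^*$ belongs to a facet of $K$, and that $F(x)-F(x^*)\le M|x-x^*|^\alpha$ on $K$. Then $\mathfrak B(F,\gamma)\asymp\mathfrak r_{d,\alpha}(\gamma)$ as $\gamma\to0$.*

**Remark 5.4 (Admissibility).** For small $\gamma$, the envelopes (BE) dominate $m\omega-1$ and converge to $F$ at every point off $\partial K$. They are therefore admissible in the sense of [6, Definition 2.2], except for convergence on this null set.

On $\partial K$ we have $|V-F|\le C\eta+o(1)$. The proof of Theorem 5.2 works for every sufficiently small $\eta$, with constants depending on $\eta$. Letting $\eta\to0$ slowly with $\gamma$ gives convergence everywhere, at the cost of an arbitrarily slowly growing factor in the bias.

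A smaller bias permits a larger step size. Suppose that $V$ is $\mu$-strongly convex and $h\le\gamma$. By [4, Theorem 9], the law $q_k$ of the $k$-th iterate of (EULA) satisfies

$$W_2^2(q_k,\pi_V)\le(1-\mu h)^k\,W_2^2(q_0,\pi_V)+\frac{2dh}{\mu\gamma}.$$

Choosing $\mathfrak r_{d,2}(\gamma)=c\varepsilon$ and $h=c\gamma\varepsilon^2$ gives the following.

**Corollary 5.5 (Iteration complexity).** *Suppose that Assumptions 2.1 and 5.1 hold with $\alpha=2$. Started at $x^*$ and applied to (BE), the algorithm (EULA) reaches $W_1(q_k,\pi)\le\varepsilon$ in $\tilde O(\varepsilon^{-3})$ iterations if $d\ge3$. The bound is $\tilde O(\varepsilon^{-16/5})$ if $d=2$, and $\tilde O(\varepsilon^{-7/2})$ if $d=1$.*

The corresponding bound for the same scheme with quadratic penalties is $\tilde O(\varepsilon^{-4})$ [14]. We do not claim that these iteration counts are optimal. Note also that (BE) needs more information than the FB envelope: it uses $x^*$, the signed distance to $\partial K$, and a scalar $\tau$ defined by an integral equation.

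## 6 Proof of Theorem 5.2 (Bias of the Balanced Envelope)

We use two lemmas, proved in Appendices D and E. The first shows that varying the depth of the layer uses only a small part of the available convexity.

**Lemma 6.1 (Convexity and smoothness).** *If $\eta$ is small enough in terms of $m$ and $\alpha$, then for all $\delta\le1$ the function $V_0$ is continuously differentiable, with a Lipschitz gradient, and*

$$\tfrac34m\alpha\,\theta I\preceq\nabla^2V_0\preceq C\delta^{-2}I\quad\text{a.e.}$$

We fix such an $\eta$ from now on.

The second lemma is a localized first-order Steiner formula. Let $S$ be the surface measure on $\partial K$, which is counting measure if $d=1$. Write $N_\rho(H)=\sup|H|+\rho\operatorname{Lip}(H)$.

**Lemma 6.2 (Thin layers).** *Let $0<\rho\le4$, and let $H$ be a Lipschitz function supported in $B(0,\rho)$. For every $t\in\mathbb R$,*

$$\Big|\int H\,(\mathbf 1_{\sigma\le t}-\mathbf 1_K)\,dx-t\int H\,dS\Big|\le C\,(|t|+\delta)^2\rho^{d-2}N_\rho(H),$$

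*where $C$ depends only on $d$ and $r$.*

**Step 1: comparison of $V_0$ with $F$.** We treat two kinds of test function together. Either $j=0$ and $u\equiv1$, or $j=1$ and $u$ is $1$-Lipschitz with $u(0)=0$. In both cases $|u(x)|\le|x|^j$. With $D$ and $s_0$ as in (2.1), we claim that

$$\Big|\int u\,(e^{-V_0}-e^{-F})\Big|\le C\delta^2\sum_{s\in D}s^{d+j-2-\alpha}. \tag{6.1}$$

By (5.1), replacing $e^{-F}$ with $e^{-U}\mathbf 1_K$ costs $O(\delta^2)$. It remains to estimate the integral of

$$u\,e^{-U}\big(e^{-P(\sigma/\delta,\,a)}-\mathbf 1_K\big). \tag{6.2}$$

Let $\phi$ be a Lipschitz cutoff with values in $[0,1]$, equal to one on $B(0,\frac12)$ and supported in $B(0,1)$. Put $\phi_s(x)=\phi(x/s)-\phi(2x/s)$, which is supported in $\{s/4\le|x|\le s\}$. If $s_1$ is the largest power of two below $s_0$, then

$$1=\phi(x/s_1)+\sum_{s\in D}\phi_s(x)+\big(1-\phi(x/4)\big).$$

We multiply (6.2) by each piece in turn.

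*The outer piece.* On its support, $|x|\ge2$ and $\sigma\ge|x|-1$. Since $P\ge\Lambda$, its contribution is $O(\delta^2)$.

*The inner piece.* It is supported in $B(0,s_0)$. On $K$ we have $\sigma\le\delta/2$, so there $0\le1-e^{-P}\le Ca\le Cs_0^\alpha$.

Outside $K$ we have $e^{-P}\le e^{-\Lambda(\operatorname{sd}/\delta)}$. Each level set of $\operatorname{sd}$ outside $K$ bounds a convex body, so its area within $B(0,s_0)$ is at most $Cs_0^{d-1}$. By the coarea formula and $\delta=s_0^{\alpha+1}$, the inner piece contributes at most

$$Cs_0^j\big(s_0^{d+\alpha}+\delta s_0^{d-1}\big)\le C\delta^2s_0^{d+j-2-\alpha}.$$

*The piece at scale $s\in D$.* For $a>0$, define

$$k(w,a):=-\partial_we^{-P(w,a)}=\big(\Lambda'(w)+aA(a)\chi'(aw)\big)e^{-P(w,a)}.$$

This is a probability density in $w$, and (5.4) says that its mean is zero. Also,

$$e^{-P(\sigma/\delta,\,a)}-\mathbf 1_K=\int k(w,a)\,(\mathbf 1_{\sigma\le\delta w}-\mathbf 1_K)\,dw.$$

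Apply Lemma 6.2 with $\rho=s$, $t=\delta w$ and

$$H_w(x):=\phi_s(x)\,u(x)\,e^{-U(x)}\,k(w,a(x)),$$

and integrate over $w$. The surface term vanishes, because $\int wH_w(x)\,dw=0$ for every $x$. So this piece contributes at most

$$C\delta^2s^{d-2}\int(1+|w|)^2N_s(H_w)\,dw. \tag{6.3}$$

Now $A(a)\asymp a$, and $\chi',\chi''$ are bounded and supported in $[-1,2]$. Differentiating $k$ therefore gives

$$k+a|\partial_ak|\le C\big(\Lambda'(w)+a^2\mathbf 1_{w\ge-1/a}\big)e^{-\Lambda(w)}.$$

On the support of $\phi_s$ we have $a\asymp s^\alpha$, $|\nabla a|\le Ca/s$ and $|\nabla U|\le C$. Hence

$$N_s(H_w)\le Cs^j\big(\Lambda'(w)+s^{2\alpha}\mathbf 1_{w\ge-Cs^{-\alpha}}\big)e^{-\Lambda(w)}.$$

The integral in (6.3) is at most $Cs^j(1+s^{2\alpha}s^{-3\alpha})\le Cs^{j-\alpha}$. Summing over $s\in D$ proves (6.1).

**Step 2: correction of the total mass.** Put $Z_0=\int e^{-V_0}$. Taking $j=0$ in (6.1) gives

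$$|Z_0-Z|\le C\nu,\qquad \nu:=s_0^{d+\alpha}+\delta^2\log(1/\delta).$$

For $\rho_*\le1$, the bump $\psi(\cdot/\rho_*)$ is supported in $\rho_*K\subset K$, and $c\rho_*\le|x|\le\rho_*$ on its support. So there is a constant $\tau_0>0$ such that, for $|\tau|\le\tau_0$, the Hessian of the last term of (BE) has norm at most $\frac14m\alpha\theta$.

Since $V_0\le C$ on $K$, the choices $\tau=\pm\tau_0$ change the total mass by at least $c\rho_*^{d+\alpha}$, in opposite directions. Choose $\rho_*^{d+\alpha}=C'\nu$ with $C'$ a large constant. Then $\rho_*\le1$ for small $\delta$. By the intermediate value theorem, some $\tau\in[-\tau_0,\tau_0]$ gives $\int e^{-V}=Z$.

For $j=1$, this correction has the effect

$$\Big|\int u\,(e^{-V}-e^{-V_0})\Big|\le C\rho_*^{d+\alpha+1}\le C\big(s_0^{d+\alpha+1}+\delta^2\big)\le C\,\mathfrak r_{d,\alpha}(\delta^2). \tag{6.4}$$

The last inequality uses $s_0^{d+\alpha+1}=\delta^2s_0^{d-1-\alpha}$ and (2.1).

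**Step 3: conclusion.** The densities $\pi_V$ and $\pi$ have the same normalizing constant $Z\ge c$. The dual formula, (6.1) with $j=1$, (6.4) and (2.1) give

$$W_1(\pi_V,\pi)\le C\,\mathfrak r_{d,\alpha}(\delta^2).$$

By Lemma 6.1 and Step 2,

$$\tfrac12m\alpha\,\theta I\preceq\nabla^2V\preceq C_*\delta^{-2}I\quad\text{a.e.}$$

for a constant $C_*$. We take $\delta^2=C_*\gamma$, so that $V$ is a strictly convex $\gamma$-envelope.

Finally, $V_0\ge0$. Also $V_0(0)=0$, because $U(0)=a(0)=0$ and $\sigma(0)\le\delta/2$. The bump vanishes near the origin, so $\nabla V(0)=0$. Thus the origin is the unique minimizer of $V$. It is also the unique minimizer of $F$, since $F\ge m\omega$. ∎

## 7 Examples

### 7.1 Truncated Gaussian

The first experiment of [6], taken from [3], uses $F(x)=\frac12\langle x,\Sigma^{-1}x\rangle$ on a box with a vertex at the origin. Corollary 5.3 applies with $\alpha=2$, as it does for any box whose boundary contains the origin.

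For the two-dimensional experiment, the optimal bias has order $\gamma^{5/6}$. For the experiments in dimensions $10$ and $100$, it has order $\gamma$. In each case the FB envelope is one of the competitors in Definition 2.2, and its bias has order $\gamma^{1/2}$.

### 7.2 Flat potentials

Let $\pi$ be uniform on a polytope. Every boundary point minimizes $F$, so Theorem 4.1(ii) and Proposition 3.1 give $\mathfrak B(F,\gamma)\asymp\gamma^{1/2}$. Here the FB envelope is optimal up to a constant.

This does not depend on the MAP being non-unique. By Theorem 4.1(ii), the same lower bound holds for $F(x)=\gamma^{1/2}|x|^2/d$ on $[0,1]^d$.

For the fixed potential $F(x)=|x|^\alpha$ on $[0,1]^d$, with $\alpha\ge2$ and $\alpha>d-1$, Corollary 5.3 gives the exponent $\frac12+\frac d{2\alpha+2}$. In every dimension, therefore, there are targets with a unique MAP whose optimal exponent is arbitrarily close to $\frac12$.

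## References

[1] H. C. Andersen, J. D. Weeks and D. Chandler. Relationship between the hard-sphere fluid and fluids with realistic repulsive forces. *Phys. Rev. A* 4, 1971.

[2] J. A. Barker and D. Henderson. Perturbation theory and equation of state for fluids II. *J. Chem. Phys.* 47, 1967.

[3] N. Brosse, A. Durmus, É. Moulines and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT*, 2017.

[4] A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *J. Mach. Learn. Res.* 20, 2019.

[5] A. Durmus, É. Moulines and M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM J. Imaging Sci.* 11, 2018.

[6] A. Eftekhari, L. Vargas and K. Zygalakis. The forward-backward envelope for sampling with the overdamped Langevin algorithm. arXiv:2201.09096.

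[7] S. Ghaderi, M. Ahookhosh, A. Arany, A. Skupin, P. Patrinos and Y. Moreau. Smoothing unadjusted Langevin algorithms for nonsmooth composite potential functions. *Appl. Math. Comput.* 464, 2024.

[8] M. Gürbüzbalaban, Y. Hu and L. Zhu. Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling. arXiv:2212.00570.

[9] P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. *IEEE Conference on Decision and Control*, 2013.

[10] M. Pereyra. Proximal Markov chain Monte Carlo algorithms. *Stat. Comput.* 26, 2016.

[11] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[12] L. Stella, A. Themelis and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.* 67, 2017.

[13] Y. Xin and Z. Zhang. Active-trace complexity bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2608.13467.

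[14] Y. Yu, S. Zhang and L. Yu. Randomized midpoint method for log-concave sampling under constraints. arXiv:2405.15379.

## A Proof of Proposition 3.1

Write $G=F^{\rm FB}_\gamma$, and suppose that $\gamma\lambda\le\frac12$. Convexity and smoothness of $f$ give, as in [12],

$$\min_z\Big\{F(z)+\frac{|z-x|^2}{4\gamma}\Big\}\le G(x)\le\min_z\Big\{F(z)+\frac{|z-x|^2}{2\gamma}\Big\}.$$

It follows that $F-\gamma L^2\le G\le F$ on $K$. Outside $K$,

$$\frac{\operatorname{dist}(x,K)^2}{4\gamma}\le G(x)\le L+\frac{\operatorname{dist}(x,K)^2}{2\gamma}.$$

By Steiner's formula [11],

$$\int_{K^c}e^{-G}\asymp\gamma^{1/2},\qquad \int_{K^c}|x|\,e^{-G}\le C\gamma^{1/2}.$$

Thus $\int(1+|x|)\,|e^{-G}-e^{-F}|\le C\gamma^{1/2}$, which gives the upper bound.

For the lower bound, note that $\int e^{-G}\ge Z+c\gamma^{1/2}$. So for small $\gamma$ we have $\pi_G\le(1-c\gamma^{1/2})\,\pi$ on $K$. Testing against the $1$-Lipschitz function $\operatorname{dist}(\cdot,K^c)$ completes the proof. ∎

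## B Proof of Theorem 4.1

Put $\delta=\gamma^{1/2}$ and $q=\pi_V$. Rotate so that $K\subset\{x_1\ge0\}$ and the facet lies in $\{x_1=0\}$. Write $x=(x_1,x')$ and $t_\pm=\max(\pm t,0)$.

**Step 1: a linear inequality satisfied by every envelope.** A gradient step of size $\gamma$ decreases $V$ by at least $\gamma|\nabla V|^2/2$. Since the origin minimizes $V$,

$$V(x)-V(0)\ge\frac\gamma2|\nabla V(x)|^2.$$

Where $q<q(0)/2$, we also have $V(x)-V(0)>\log2$. At such points, star-convexity and the geometric mean of these two bounds give

$$\langle x,\nabla V(x)\rangle\ge V(x)-V(0)\ge\frac\delta2|\nabla V(x)|.$$

Elsewhere $\langle x,\nabla V\rangle\ge0$. The truncation $\bar q=\min(q,q(0)/2)$ therefore satisfies

$$-\langle x,\nabla q\rangle\ge\frac\delta2|\nabla\bar q|\quad\text{a.e.},\qquad \frac q2\le\bar q\le q.$$

For any smooth, compactly supported $\zeta\ge0$, integration by parts gives

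$$\int q\operatorname{div}(\zeta x)\ge\frac\delta2\int\zeta\,\partial_1\bar q=-\frac\delta2\int\bar q\,\partial_1\zeta\ge\int q\Big(\frac\delta4(\partial_1\zeta)_--\frac\delta2(\partial_1\zeta)_+\Big).$$

In other words,

$$\int u\,q\ge0,\qquad u:=\operatorname{div}(\zeta x)-\frac\delta4(\partial_1\zeta)_-+\frac\delta2(\partial_1\zeta)_+. \tag{B.1}$$

**Step 2: the target violates this inequality.** For $d\ge2$, choose a point $(0,v)\ne0$ in the relative interior of the facet. Then choose $0<\kappa<|v|/4$ such that

$$T:=[0,\kappa]\times B(v,\kappa)\subset K.$$

For $d=1$, take $T=[0,\kappa]\subset K$ and omit all factors involving $x'$. Since $0\in K$, we have $sT\subset K$ for $s\le1$.

Let $\zeta_1\ge0$ be smooth, even, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\zeta_1(0)=1$. Let $\zeta_2\ge0$ be smooth and supported in $B(v,\kappa)$, with integral one. For $s\le\frac12$ and $0<\ell\le\kappa s$, take

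$$\zeta(x)=\zeta_1(x_1/\ell)\,\zeta_2(x'/s).$$

The part of its support in $\{x_1\ge0\}$ lies in $sT$.

Put $\Omega(t)=\max\{F(x):x\in K,\ |x|\le t\}$. For $x\in sT$ we have $2x\in K$ and $|2x|\le2s$. By convexity,

$$\langle x,\nabla F(x)\rangle\le F(2x)-F(x)\le\Omega(2s)\quad\text{for a.e. }x\in sT.$$

The vector field $\zeta x$ is tangent to $\{x_1=0\}$, so integrating by parts on the half-space produces no boundary term. Under either hypothesis of the theorem, $c\le\pi\le C$ on $K$. Hence

$$\int\pi\operatorname{div}(\zeta x)=\int_K\zeta\,\langle x,\nabla F\rangle\,\pi\le C_1\,\ell s^{d-1}\Omega(2s).$$

On $K$ we have $(\partial_1\zeta)_+=0$, and $\int_K(\partial_1\zeta)_-=s^{d-1}$. Combining these facts with (B.1) gives

$$\int u\,(q-\pi)\ge s^{d-1}\big(c_1\delta-C_1\ell\,\Omega(2s)\big). \tag{B.2}$$

The function $u$ has the form

$$u(x)=u_0(x_1/\ell,\,x'/s)+\frac\delta\ell\,u_1(x_1/\ell,\,x'/s),$$

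where $u_0,u_1$ are fixed Lipschitz functions. Since $\ell\le s$,

$$\operatorname{Lip}(\ell u)\le C(1+\delta/\ell). \tag{B.3}$$

**Step 3: choice of scales.** For (ii), we have $\Omega\le\delta$. Take $s=\frac12$ and $\ell=\min\big(\kappa/2,\ c_1/(2C_1)\big)$. Then (B.2) and (B.3) give $W_1(q,\pi)\ge c\delta$.

For (i), we have $\Omega(2s)\le M(2s)^\alpha$. Take

$$\ell=\ell(s):=\frac{c_1\delta}{2C_1M(2s)^\alpha}.$$

The condition $\ell\le\kappa s$ holds whenever $s\ge C_2s_0$, for a suitable constant $C_2$. Also $\delta/\ell\le C$. So for each dyadic $s\in[C_2s_0,\frac12]$, the function $u^{(s)}:=\ell u$ satisfies

$$\operatorname{Lip}(u^{(s)})\le C,\qquad \int u^{(s)}(q-\pi)\ge c\,\delta^2s^{d-1-\alpha}.$$

If $d=1$, the smallest such $s$ already proves the claim.

If $d\ge2$, the support of $u^{(s)}$ lies in $\{\frac34s|v|\le|x'|\le\frac54s|v|\}$. These sets are disjoint for distinct dyadic $s$. So $\sum_su^{(s)}$ is $C$-Lipschitz, and (2.1) gives

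$$W_1(q,\pi)\ge c\,\delta^2\sum_ss^{d-1-\alpha}\ge c\,\mathfrak r_{d,\alpha}(\gamma).$$

∎

## C Proof of the Balance Condition (5.4)

Treat $b$ as a free variable, and substitute $v=aw$ on the negative half-line. For $a>0$, the left side of (5.4) becomes

$$J(a,b)=\int_0^\infty e^{-\Lambda(w)-ab\chi(aw)}\,dw-\int_{-1}^0\frac{1-e^{-ab(1+v)^2}}{a}\,dv.$$

This expression extends smoothly across $a=0$. In the first integral, replace $\chi$ by a smooth function with bounded derivatives of all orders, including order zero, that agrees with it on $[0,\infty)$. The second integrand is analytic in $a$ and $b$. At $a=0$,

$$J(0,b)=1+\sqrt{\pi/2}-\frac b3,$$

where $\pi$ denotes the circle constant. This vanishes at a positive value of $b$, and $\partial_bJ(0,b)=-\frac13$. The implicit function theorem gives a smooth positive solution $b(a)$ on some interval $[0,a_0]$. ∎

## D Proof of Lemma 6.1

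Here $C$ depends only on $\alpha$ and $\chi$, unless stated otherwise. The function $V_0$ is built from functions with locally Lipschitz gradients. It is therefore enough to bound its second derivative almost everywhere along each line, traversed at unit speed. Dots denote derivatives along the line. We work away from the origin, where $a>0$.

Put $w=\sigma/\delta$, $v=aw$ and $\epsilon=\eta\theta$. Since $|\nabla\omega|^2\le C\theta\omega$ and $\|\nabla^2\omega\|\le C\theta$, the definition of $a$ gives

$$a\le\eta,\qquad \dot a^2\le Ca\epsilon,\qquad |\ddot a|\le C\epsilon.$$

Consequently $A\asymp a$, $|\dot A|\le C\sqrt{a\epsilon}$ and $|\ddot A|\le C\epsilon$. By (5.3),

$$|\dot w|\le\frac1\delta,\qquad 0\le\ddot w\le\frac{2}{\delta^2\max(1,w)}.$$

The second derivative of $\Lambda(w)$ is $\Lambda''\dot w^2+\Lambda'\ddot w$. Hence

$$\Lambda''(w)\,\dot w^2\le\frac{d^2}{dt^2}\Lambda(w)\le\frac3{\delta^2}. \tag{D.1}$$

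Now let $Q=A\chi(v)$, so that

$$\ddot Q=\ddot A\chi+2\dot A\chi'\dot v+A\chi''\dot v^2+A\chi'\ddot v.$$

Eliminating $w$ and $\dot w$ from $\ddot v=\ddot aw+2\dot a\dot w+a\ddot w$ gives

$$\ddot v=\frac{v\ddot a}{a}-\frac{2v\dot a^2}{a^2}+\frac{2\dot a\dot v}{a}+a\ddot w.$$

The function $\chi$ is bounded, and $\chi'\ge0$ is bounded and supported in $[-1,2]$. Therefore

$$\ddot Q=A\chi''\dot v^2+aA\chi'\ddot w+O\big(\epsilon+\sqrt{a\epsilon}\,\chi'|\dot v|\big). \tag{D.2}$$

The second term on the right is nonnegative. For $v\in[-1,2]$, the identity $\dot v=a\dot w+v\dot a/a$ also gives

$$a\dot v^2\le2a^3\dot w^2+C\epsilon. \tag{D.3}$$

For the lower bound we distinguish two cases.

1. Suppose that $v\le1$ or $v\ge2$. Then $(\chi')^2\le8\chi''$. By Young's inequality, the first term of (D.2) absorbs the term containing $|\dot v|$, so $\ddot Q\ge-C\epsilon$.
2. Suppose that $1<v<2$. Then (D.2) and (D.3) give $\ddot Q\ge-C\eta^3\dot w^2-C\epsilon$. Here $w=v/a>2$, so $\Lambda''(w)=1$. If $C\eta^3\le1$, then (D.1) absorbs the term in $\dot w^2$.

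In both cases the second derivative of $P=\Lambda(w)+Q$ is at least $-C\eta\theta$. Since $\nabla^2U\succeq m\alpha\theta I$, the lower bound follows once $C\eta\le m\alpha/4$.

Finally, (D.1)–(D.3) bound the second derivative of $P$ above by $C\delta^{-2}$. Together with $\nabla^2U\preceq(m\alpha(\alpha-1)+\delta^{-2})I$, this gives the upper bound, with a constant that also depends on $m$. ∎

## E Proof of Lemma 6.2

We use the fact that surface area is monotone under inclusion of convex bodies [11].

**Step 1: localization.** The body $K'=K\cap B(0,4\rho)$ contains $(\rho/4)K$. It therefore contains a ball $B(o,r_1)$ with $r_1=r\rho/4$.

If $|t|+\delta\ge r_1/2$, the lemma follows from the trivial bound $C(\rho^d+|t|\rho^{d-1})\sup|H|$. We may thus assume that $|t|+\delta<r_1/2$.

Let $\operatorname{sd}'$ be the signed distance function of $K'$. For $|y|\le r_1/2$, put $K_y=\{\operatorname{sd}'\le y\}$. Let $S_y$ be the surface measure on $\partial K_y$, and let $|S_y|$ be its total mass. Since $K_y\subset B(0,5\rho)$, we have $|S_y|\le C\rho^{d-1}$.

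Consider $x\in B(0,\rho)$. If $x\notin K$, its projection onto $K$ lies in $B(0,\rho)$, so $\operatorname{sd}'(x)=\operatorname{sd}(x)$. If $x\in K$, then $\operatorname{sd}'(x)=\max(\operatorname{sd}(x),|x|-4\rho)$. Hence, within $B(0,\rho)$, the set $K_y$ coincides with $\{\operatorname{sd}\le y\}$, and $S_0$ coincides with $S$.

**Step 2: nearby surfaces.** Let $-r_1/2\le y_1\le y_2\le r_1/2$. The function $\operatorname{sd}'$ is convex, and $\operatorname{sd}'(o)\le-r_1$. So the homothety with centre $o$ and ratio

$$\beta=\frac{y_1+r_1}{y_2+r_1}\ge1-\frac{C(y_2-y_1)}{\rho}$$

maps $K_{y_2}$ into $K_{y_1}$. It follows that

$$0\le|S_{y_2}|-|S_{y_1}|\le(1-\beta^{d-1})\,|S_{y_2}|\le C(y_2-y_1)\rho^{d-2}. \tag{E.1}$$

It also follows that the nearest-point projection $\Pi$ onto $K_{y_1}$ moves each point of $K_{y_2}$ by at most $C(y_2-y_1)$.

The map $\Pi$ is $1$-Lipschitz and sends $\partial K_{y_2}$ onto $\partial K_{y_1}$. Therefore $\Pi_\#S_{y_2}\ge S_{y_1}$, and

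$$\begin{aligned}\Big|\int H\,dS_{y_2}-\int H\,dS_{y_1}\Big|&\le\int|H-H\circ\Pi|\,dS_{y_2}+\sup|H|\,\big(|S_{y_2}|-|S_{y_1}|\big)\\&\le C(y_2-y_1)\,\rho^{d-2}N_\rho(H).\end{aligned}$$

Since $|\nabla\operatorname{sd}'|=1$ almost everywhere, the coarea formula now gives

$$\int H\,(\mathbf 1_{K_t}-\mathbf 1_{K_0})\,dx=\int_0^t\!\int H\,dS_y\,dy=t\int H\,dS+O\big(t^2\rho^{d-2}N_\rho(H)\big). \tag{E.2}$$

**Step 3: from $\operatorname{sd}$ to $\sigma$.** By (5.2) and $\operatorname{sd}\le\operatorname{sd}'$,

$$K_{t-\delta}+B(0,\delta)\subset\{\sigma\le t\}\subset\{\operatorname{sd}\le t\}.$$

Within $B(0,\rho)$, the set on the right coincides with $K_t$. The set on the left is contained in $K_t$. The coarea formula and Steiner's formula give

$$\operatorname{vol}K_t\le\operatorname{vol}K_{t-\delta}+\delta\,|S_t|,\qquad \operatorname{vol}\big(K_{t-\delta}+B(0,\delta)\big)\ge\operatorname{vol}K_{t-\delta}+\delta\,|S_{t-\delta}|.$$

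By (E.1), these two volumes differ by at most $C\delta^2\rho^{d-2}$. Replacing $\mathbf 1_{K_t}$ with $\mathbf 1_{\sigma\le t}$ in (E.2) therefore costs at most $C\delta^2\rho^{d-2}\sup|H|$. This proves the lemma. ∎
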